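# Detection limits of Hilbert-Schmidt independence testing with missing responses and an unknown smooth missing data mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Matabuena, Félix, Meijide-García and Gude extended the Hilbert-Schmidt independence criterion (HSIC) to responses that are observed with a covariate-dependent probability $\pi$. Their consistency results require $\pi$ to be known or logistic. We determine how much power any test can have when $\pi$ is unknown. We assume that $\pi$ is $\alpha$-Hölder with $0<\alpha\le2$ and that $\mathbb P(\pi(X)<s)=O(s^\gamma)$, both with a sufficiently large fixed constant. The law of the response given the covariates is unrestricted. For fixed Gaussian kernels we prove three results. i) On $[0,1]^d$, the smallest uniformly detectable value of $\sqrt{\mathrm{HSIC}}$ is $n^{-r}$ up to logarithms, where $r$ is explicit and has four regimes. One test, valid in finite samples, attains this rate without knowing $\alpha$ or $\gamma$. ii) Knowing the covariate distribution improves the exponent exactly when $d/\alpha>(1+\sqrt{17})/2$ and $r<1/2$. iii) For distribution-valued covariates such as glucodensities, and $\gamma\neq1$, the rate is $(\log n)^{-\alpha\min(1,\gamma)}$.

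## Motivation and outline of contributions

In the AEGIS cohort, about 40% of the five-year glycated hemoglobin values are missing. The authors of [1] test whether this outcome depends on baseline variables by weighting HSIC with inverse response probabilities. They first treat a known, twice differentiable mechanism whose weights may have heavy tails, and then a logistic one. They note that going further requires assumptions on the class of mechanisms.

The natural improvement would keep the smoothness and tail conditions and stop assuming that the mechanism is known. We find how far this can go. The main obstacle is that regions with a very low response rate cannot be told apart from regions with a moderately low one. Noise from the latter then hides dependence in the former. We construct mechanisms that exploit this, and a test which shows that the resulting exponents are exact.

## 1 Introduction

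### 1.1 Independence testing with kernels

HSIC is the squared distance between the kernel mean embeddings of a joint law and of the product of its marginals [2]. With complete data, its square root can be estimated at the rate $n^{-1/2}$, which is optimal [3]. Minimax testing rates against smooth alternatives are also known [4]. For incomplete data, [1] gives consistency without rates, and the recent tests of [5] are analyzed for data missing completely at random. We know of no earlier minimax rate in HSIC distance for an unknown smooth mechanism.

### 1.2 Unknown mechanisms and closeness testing

The closest results on unknown mechanisms concern estimation of a mean. Robins and Ritov [6] showed that uniform consistency fails without smoothness. Robins et al. [7] showed that root-$n$ estimation fails when the Hölder exponents of the mechanism and the regression add up to less than $d/2$. We borrow their idea of perturbing both functions with the same random signs. Small response probabilities are studied in [8, 9, 10], and our tail condition is the one used in [10].

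We also borrow from closeness testing of discrete distributions. Collision statistics, and heavy atoms that mask light ones, come from [11, 12]. Pilot counts are used to control the variance in [13]. Multiresolution tests in Wasserstein distance appear in [14, 15], and the exponents $3/(2D)$ and $2/D$ below are the counterparts of the Wasserstein two-sample and goodness-of-fit exponents.

What is new here is masking by the mechanism itself, its interaction with heavy atoms, and an adaptive test that matches both.

### 1.3 Summary of the results

Let $(X,Y,R)$ take values in $V\times\mathbb R\times\{0,1\}$, with $R\perp Y\mid X$ and $\pi(x)=\mathbb P(R=1\mid X=x)$. This is the model of [1], usually called missing at random. We observe $n$ independent copies of $(X,R,RY)$.

The set $V$ is either $[0,1]^d\subset\mathbb R^d$ or the set of probability distributions on $[0,1]$. In the second case we identify each distribution with its quantile function in $L^2[0,1]$, which gives the Wasserstein geometry used for glucodensities. Let $\phi,\psi$ be the feature maps of fixed Gaussian kernels $K_X,K_Y$, and put
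$$\Delta=\sqrt{\mathrm{HSIC}}=\big\|E[(\phi(X)-E\phi(X))\otimes\psi(Y)]\big\|.$$

Fix $0<\alpha\le2$, $0<\gamma\le\infty$ and $B\ge1$. The model $\mathcal P$ consists of all laws for which $\pi$ extends to a $[0,1]$-valued function on the ambient space ($\mathbb R^d$ or $L^2$) such that
$$|\pi(y)-\pi(x)-\langle\nabla\pi(x),y-x\rangle|\le B\|y-x\|^\alpha\quad\text{for all }x,y,\tag{S}$$
$$\mathbb P(\pi(X)<s)\le(Bs)^\gamma\quad\text{for all }s>0.\tag{T}$$
When $\alpha\le1$, the symbol $\nabla\pi$ stands for zero. When $\gamma=\infty$, (T) means $\pi(X)\ge1/B$ almost surely.

The **detection limit** $\rho_n$ is the infimum of the $\rho$ for which some test has both of these properties:

- it rejects with probability at most $0.05$ at every law in $\mathcal P$ with $X\perp Y$;
- it rejects with probability at least $0.8$ at every law in $\mathcal P$ with $\Delta\ge\rho$.

Let $\rho_n^X$ be the same quantity when the marginal $P_X$ is fixed and known, maximized over $P_X$.

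Write $D=d/\alpha$, $\kappa=(D-1)/(D+1)$ and $D_0=(1+\sqrt{17})/2$. Set
$$\omega=\frac{(D+1)(D+4)}{2(D+2)},\qquad \omega'=\frac{(2D+4)(\gamma+D)+\kappa D\gamma}{4(\gamma+D)-\kappa D},$$
$$r=\min\Big\{\frac12,\ \frac3{2D},\ \frac{\gamma}{\gamma+\omega},\ \frac{\gamma}{\gamma+\omega'}\Big\},\qquad r_X=\min\Big\{\frac12,\ \frac2{D},\ \frac{\gamma}{\gamma+\omega}\Big\}.$$
Terms containing $\gamma$ are dropped when $\gamma=\infty$. The following statements hold for every sufficiently large fixed $B$ and all large $n$.

- **Euclidean covariates** (Theorems 4 and 6). We have $c\,n^{-r}\le\rho_n\le n^{-r}(\log n)^{27}$. The test attaining the upper bound does not use $\alpha$, $\gamma$ or $B$.

- **Known covariate distribution** (Theorems 4 and 6). On $[0,1]^d$ we have $c\,n^{-r_X}\le\rho^X_n\le n^{-r_X}(\log n)^{27}$. Moreover, $r_X>r$ exactly when $D>D_0$ and $r<1/2$ (Lemma 1).

- **Glucodensities** (Theorem 7). For distribution-valued covariates and $\gamma\ne1$, both $\rho_n$ and $\rho_n^X$ are of exact order $(\log n)^{-\alpha\min(1,\gamma)}$.

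The formal statements and their proofs are in the Appendix.

## 2 Missing data models

### 2.1 Testing independence without inverse probability weights

Split the sample into triples of observations, distinguished by primes. From each triple keep
$$X,\qquad \tilde R=RR',\qquad Z=\tfrac14(\phi(X)-\phi(X''))\otimes(\psi(Y)-\psi(Y')).$$
Then $\|Z\|\le1$, and $Z$ is observed when $\tilde R=1$. We have $\mathbb P(\tilde R=1\mid X)=p\,\pi(X)$ with $p=E\pi(X)$. The function $b(x)=E[Z\mid X=x,\tilde R=1]$ equals
$$\tfrac14(\phi(x)-E\phi(X))\otimes\big(E[\psi(Y)\mid X=x]-E[\psi(Y)\mid R=1]\big).$$
Its first factor is centered under $P_X$, so
$$\Big\|\int b\,dP_X\Big\|=\Delta/4.\tag{1}$$

Let $V=[0,1]^d$, $m=\lfloor n/6\rfloor$, $J=\lceil\log^2n\rceil$ and $L=L_0=\log^3n$. A dyadic cube $Q$ of level $j\le J$ has diameter $h_j=\sqrt d\,2^{-j}$ and center $x_Q$. On $Q$, the vector $p_Q(x)=(1,(x-x_Q)/h_j)/\sqrt2$ has norm at most one. The test has four steps.

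1. Use $m$ triples as a pilot sample. For each cube $A$, let $\hat\lambda_A$ count the pilot points in $A$, and let $\hat\mu_A$ count those with $\tilde R=1$. Give $A$ the *label*
$$\big(\lfloor\log_2(\hat\lambda_A+L_0)\rfloor,\ \lfloor\log_2(\hat\mu_A+L)\rfloor\big).$$

2. For every choice of levels $i_1,i_2,i_3\le j\le J$, partition the cubes of level $j$ into *classes*. Two cubes are in the same class if they have the same label, and so do their ancestors at each of the levels $i_1,i_2,i_3$. Let $\mathcal N$ be the total number of classes. There are $O(\log^3n)$ labels, so $\mathcal N=O(\log^{20}n)$.

3. For each class $\mathcal C$, compute from another $m$ triples
$$T_{\mathcal C}=\sum_{Q\in\mathcal C}\ \sum_{i\ne l:\ X_i,X_l\in Q}\tilde R_i\tilde R_l\,\langle p_Q(X_i),p_Q(X_l)\rangle\langle Z_i,Z_l\rangle .$$
Let $U_{\mathcal C}$ be the same sum without the two inner products.

4. Reject if $T_{\mathcal C}>\sqrt{40\,\mathcal N\,U_{\mathcal C}}$ for some class.

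When $P_X$ is known, take instead $\hat\lambda_A=mP_X(A)$ and $L_0=2^{-Jd}$.

### 2.2 Mechanisms that hide dependence

Fix positive integers $I,G,K$, a number $\lambda>0$, a value $\tau\in\{0,1\}$, and $0<2\delta\le t\le v\le u\le1/4$. Consider $I$ *groups*, each with $G$ *blocks*, each with $K$ *sites*. The sites will be the possible covariate values. All random choices below are independent.

1. Each group is a *decoy* with probability $1/2$. Each block is *heavy* with probability $1/2$. Each site has a fair sign $\sigma$. A site is *active* if its group is not a decoy and its block is not heavy.

2. Every site has weight $\lambda$, except that one uniformly chosen site in each heavy block has weight $\lambda+\tau$.

3. The response probability is $u$ in decoy groups, $v$ in heavy blocks of the other groups, and $t+\delta\sigma$ at active sites.

4. The response takes the values $\pm1$. Its mean $\beta$ is zero, except that under the alternative
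$$\beta=-\frac{\sigma t}{2(t+\delta\sigma)}\quad\text{at active sites.}$$

Averaging over $\sigma$ at an active site, under the alternative, gives
$$E[\pi\beta]=0,\qquad E\beta=\frac{t\delta}{2(t^2-\delta^2)}\ge\frac{\delta}{2t}.\tag{2}$$
The population therefore carries a signal that no single observation reveals.

The following heuristic explains $\omega$; it is not used in the proofs. About $N=nt^\gamma$ individuals can have $\pi\approx t$, and smoothness allows them to be spread over $t^{-D}$ sites. They produce $N^2t^{D+2}$ pairs of responders at a common site. With $N$ individuals we cannot recognize decoys of height $u=N^{-1/(D+1)}$, and their pairs contribute noise of size $Nt^{D/2}u$. Signal and noise are equal at $N=t^{-\omega}$. When $D>D_0$, this leaves less than one individual per site, and heavy sites add a second source of noise.

### 2.3 Comparison with a known mechanism

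If $\pi$ is known, a standard truncation argument applies (compare [9]). For finite $\gamma$, put $s=n^{-1/(\gamma+1)}$ and average $\tilde RZ/\max(\pi(X),s)$ over the triples. The mean is zero under independence. In general, by (1), its norm is at least $p\{\Delta/4-(Bs)^\gamma\}$. The variance is $O((s^{\gamma-1}+\log n)/n)$.

Chebyshev's inequality gives detection at order $n^{-r_\pi}\sqrt{\log n}$, where
$$r_\pi=\min\{1/2,\ \gamma/(\gamma+1)\}.$$
For $\gamma>1$, neither the truncation nor the logarithm is needed. Since $\omega>1$, not knowing the mechanism costs a power of $n$ whenever $r<1/2$.

## 3 Analysis of twice differentiable mechanisms

The case $\alpha=2$ covers mechanisms with bounded second derivatives. It is the uniform version of the smoothness assumption in [1, Lemma 1].

### 3.1 Vector-valued covariates

| $d$ | $r$ for $\gamma=1$ | $r$ for $\gamma=\infty$ | Values of $\gamma$ with $r=1/2$ |
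|---|---|---|---|
| 1 | $20/47$ | $1/2$ | $\gamma\ge27/20$ |
| 2 | $3/8$ | $1/2$ | $\gamma\ge5/3$ |
| 4 | $4/13$ | $1/2$ | $\gamma\ge9/4$ |
| 6 | $29/112$ | $1/2$ | $\gamma\ge(1+\sqrt{481})/8$ |
| 8 | $11/50$ | $3/8$ | none |

A known mechanism gives the exponent $1/2$ for every $d$ and every $\gamma\ge1$. With an unknown mechanism, finite variance of the weights is not enough, even for a single biomarker. For $d=1$ and $1<\gamma<27/20$, the variance is finite but $r<1/2$.

If $\pi$ is bounded below, the exponent is $1/2$ exactly when $d\le6$. In contrast, root-$n$ estimation of the mean response already fails for $d>4$ [7].

### 3.2 Glucodensities

For distribution-valued covariates with $\pi$ bounded below, a known mechanism allows detection at order $n^{-1/2}$. An unknown twice differentiable mechanism allows only $(\log n)^{-2}$, even if the distribution of the glucodensities is known.

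## 4 Discussion

Under independence, $Y$ is independent of $(X,R)$, so the level of a test can be controlled without modelling the mechanism. The cost of not knowing it appears in the power. The lower bounds apply to all tests, including weighted HSIC with any estimator of $\pi$ and any bootstrap.

The results have several limits:

- The Euclidean bounds differ by a logarithmic factor, which we have not optimized.
- The upper bound uses $\alpha\le2$, through Lemma 2. We do not determine the exponent for smoother mechanisms.
- As in the formal model of [1], missingness depends only on the covariate being tested.
- The least favorable laws have discrete covariates and irregular regressions. Further assumptions on either may permit faster rates.

## 5 Conclusion and practical implications

For mechanisms with up to two derivatives, we have found the polynomial order of the dependence that can be detected uniformly. In the Euclidean case it matches the complete-data order exactly when $d\le3\alpha$ and $\gamma\ge\max(\omega,\omega')$, the second condition being vacuous if $\pi$ is bounded below.

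A rejection by a valid test keeps its usual meaning. A non-rejection, however, gives little worst-case evidence that the dependence is small when the weights have very heavy tails or the covariate is a glucodensity. Stronger conclusions require more knowledge of the mechanism or the regression.

## Appendix: Proofs of the detection limits

Constants in $\lesssim$ and $\asymp$ depend only on $d,\alpha,\gamma$, the kernels and, in the upper bounds, $B$. We take $n$ large.

### A.1 Preliminary lemmas

For finite $\gamma$, put $\Omega=\max(\omega,\omega')$. The definitions of $\omega$ and $\omega'$ are equivalent to
$$(3-\kappa)\omega=D+4,\qquad \frac{4\omega'-2D-4}{\gamma+\omega'}=\frac{\kappa D}{\gamma+D}.\tag{3}$$
Also $1<\omega<D+1$ and $1-\kappa=2/(D+1)$.

**Lemma 1.** *For finite $\gamma$, we have $\Omega=\omega\ge D$ if $D\le D_0$, and $\omega<\Omega=\omega'<D$ if $D>D_0$. For every $\gamma$, we have $r_X>r$ exactly when $D>D_0$ and $r<1/2$.*

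*Proof.* The inequality $\omega\ge D$ is equivalent to $D^2-D-4\le0$, that is, to $D\le D_0$. By (3), $\omega'$ is the mean of
$$\frac{(3-\kappa)\omega+(1+\kappa)D}{4}\quad\text{and}\quad\frac{(3-\kappa)\omega+D}{4-\kappa}$$
with weights $4\gamma$ and $D(4-\kappa)$. It is therefore a convex combination of $\omega$ and $D$ with positive coefficients. This proves the first claim. The second follows by comparing the terms of $r$ and $r_X$, using $D_0<3$. ∎

The next lemma rests on Glaeser's inequality [16].

**Lemma 2.** *Assume (S). Let $h>0$, $a=20Bh^\alpha$, $q=\pi(x)+a$, and*
$$g(y)=\frac1q-\frac{\langle\nabla\pi(x),y-x\rangle}{q^2}.$$
*Then $h\|\nabla\pi(x)\|\le2\sqrt{aq}$. For $\|y-x\|\le h$,*
$$\tfrac34q\le\pi(y)+a\le\tfrac54q,\qquad \Big|g(y)-\frac1{\pi(y)+a}\Big|\lesssim\frac a{q^2},\qquad |1-\pi(y)g(y)|\lesssim\frac{a}{\pi(y)+a}.$$

*Proof.* Move a distance $\ell$ against the gradient and use $\pi\ge0$. By (S),
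$$\ell\|\nabla\pi(x)\|\le\pi(x)+B\ell^\alpha.$$
Taking $\ell=4h$ gives $h\|\nabla\pi(x)\|\le\pi(x)/4+a/5$, and hence $|\pi(y)-\pi(x)|\le q/4$. Taking $\ell=h(q/a)^{1/\alpha}$ gives $h\|\nabla\pi(x)\|\le2q(a/q)^{1/\alpha}\le2\sqrt{aq}$, because $\alpha\le2$.

Thus $s=\pi(y)-\pi(x)$ satisfies $s^2\lesssim aq$, and it differs from its linear part by at most $a/20$. The second assertion of the display follows from
$$\frac1{q+s}=\frac1q-\frac s{q^2}+\frac{s^2}{q^2(q+s)}.$$
The third follows on multiplying by $\pi(y)$. ∎

### A.2 The upper bound

By (T), $p\ge2^{-1-1/\gamma}/B$. Hence $p\pi$ satisfies (S) and (T) with a larger constant. In all upper bound proofs we write $\pi$ for $p\pi$, and $B$ for that constant. Define
$$\lambda_Q=mP_X(Q),\qquad\mu_Q=m\int_Q\pi\,dP_X,\qquad\theta_Q=m\int_Q(p_Q\otimes b)\,\pi\,dP_X.$$
Note that $\|\theta_Q\|\le\mu_Q$. For a class $\mathcal C$, put $S=\sum_{\mathcal C}\|\theta_Q\|^2$ and $\Gamma=\sum_{\mathcal C}\mu_Q^2$.

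**Lemma 3.** *The test has level $0.05$ for every mechanism with $R\perp Y\mid X$. Given the pilot sample, its power tends to one if some class has $S^2/(\mathcal N\Gamma)\to\infty$.*

*Proof.* Under the null hypothesis, $Y\perp(X,R)$. Condition on all covariates and response indicators. The classes are then fixed, and the $Z_i$ are independent and centered. Distinct unordered pairs contribute orthogonal terms, so the conditional second moment of $T_{\mathcal C}$ is at most $2U_{\mathcal C}$. Chebyshev's inequality and a union bound give the level.

For the power, condition only on the pilot sample. Write $T_{\mathcal C}=\sum_{i\ne l}\langle\Phi_i,\Phi_l\rangle$, where
$$\Phi_i=\big(\tilde R_i1\{X_i\in Q\}\,p_Q(X_i)\otimes Z_i\big)_{Q\in\mathcal C}.$$
Then $ET_{\mathcal C}=(1-1/m)S$ and $EU_{\mathcal C}\le\Gamma$. The variance formula for a U-statistic gives
$$\operatorname{Var}T_{\mathcal C}\le2m^2E\langle\Phi_1,\Phi_2\rangle^2+4m^3E\langle\Phi_1,E\Phi_1\rangle^2\le2\Gamma+4\sum_{\mathcal C}\mu_Q\|\theta_Q\|^2\le2\Gamma+4S\sqrt\Gamma.$$
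By the inequalities of Chebyshev and Markov, $T_{\mathcal C}\ge S/2>\sqrt{40\mathcal NU_{\mathcal C}}$ with probability tending to one. ∎

**Theorem 4.** *Let $V=[0,1]^d$, $0<\alpha\le2$, $0<\gamma\le\infty$ and $B\ge1$. The power of the test tends to one uniformly over the laws in $\mathcal P$ with $\Delta\ge n^{-r}(\log n)^{27}$. For the version with known $P_X$, the same holds with $r_X$, uniformly in $P_X$.*

*Proof.* We may assume $\gamma<\infty$. Indeed, the model with $\gamma=\infty$ is contained in every model with finite $\gamma$, and their exponents agree for large $\gamma$. We first treat unknown $P_X$.

Put $a_j=20Bh_j^\alpha$. Then $a_0\ge1$, $a_j\le4a_{j+1}$, and level $j$ has $\asymp a_j^{-D}$ cubes. By the *$a_i$-ancestor* of a cube we mean its ancestor at level $i$.

*Step 1: decomposition of the signal.* For $Q$ of level $j$, let $q_Q=\pi(x_Q)+a_j$. Define $g_j$ on $Q$ by Lemma 2 with $x=x_Q$ and $h=h_j$, and set $g_{-1}=0$.

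On $Q$, the function $g_j-g_{j-1}$ is affine and bounded by $Ca_j/q_Q^2$. For $j\ge1$ this follows from Lemma 2 and
$$0\le\frac1{\pi+a_j}-\frac1{\pi+a_{j-1}}\le\frac{3a_j}{(\pi+a_j)^2}.$$
For $j=0$ it follows from $q_Q\le2a_0$. Hence $g_j-g_{j-1}=\langle c_Q,p_Q\rangle$ on $Q$, with $\|c_Q\|\lesssim a_j/q_Q^2$.

Next, $E|1-\pi g_J|\lesssim\sqrt{a_J}+\mathbb P(\pi<\sqrt{a_J})=o(1/n)$. Insert $1=(1-\pi g_J)+\pi\sum_j(g_j-g_{j-1})$ in (1) to get
$$n\Delta\lesssim1+\sum_{j=0}^J\ \sum_{Q\text{ of level }j}\frac{a_j}{q_Q^2}\|\theta_Q\|.\tag{4}$$

*Step 2: choice of a class.* By Bernstein's inequality, a binomial count with mean $w$ deviates from $w$ by more than $(w+L)/3$ with probability at most $2e^{-L/20}$. There are $e^{O(\log^2n)}$ cubes. So, with probability tending to one, the pilot sample has this property:

> (P) Any two cubes with the same label have values of $\lambda+L_0$ within a factor 4, and values of $\mu+L$ within a factor 4.

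Fix such a pilot sample. Assign four scales to each cube $Q$ of level $j$:

- $\delta=a_j$.
- $t$ is the largest of $a_0,\dots,a_j$ not exceeding $q_Q$. Thus $t\le q_Q\le4t$.
- $u$ is the smallest $a_i\ge t$ whose $a_i$-ancestor $A$ satisfies $a_i\lambda_A\ge L$. It exists because $a_0m\ge L$.
- $v$ is the smallest $a_i\ge\max(t,n^{-1/(\gamma+D)})$.

Assign to $Q$ its class for the following three ancestor levels: that of $u$, the next finer one, and that of $v$. If $u=t$, use the level of $u$ twice.

There are $O(\log^6n)$ values of $(\delta,t,u,v)$, and $O(\log^{12}n)$ classes for each. By (4), there are a class $\mathcal C$ and a family $\mathcal F\subset\mathcal C$, whose members share their scales and are assigned to $\mathcal C$, such that
$$n\Delta\lesssim(\log n)^{18}\,\frac\delta t\,W,\qquad W=\frac1t\sum_{\mathcal F}\|\theta_Q\|.\tag{5}$$

*Step 3: signal and noise in this class.* Put
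$$k=|\mathcal F|,\qquad N=nt^\gamma,\qquad M=nv^\gamma,\qquad \Lambda=\sum_{\mathcal C}\lambda_Q.$$
By Lemma 2, $\pi\lesssim t$ on the members of $\mathcal F$. Condition (T) then gives
$$W\lesssim\sum_{\mathcal F}\lambda_Q\lesssim\min(N,\Lambda).\tag{6}$$
Some member of $\mathcal F$ thus has $\lambda_Q\lesssim N/k$. By (P),
$$\max_{\mathcal C}\lambda_Q\lesssim N/k+L_0.\tag{7}$$

We claim that
$$\pi\lesssim u\quad\text{on every member of }\mathcal C.\tag{8}$$
This is trivial if $u>1/8$. Otherwise, let $A$ and $A'$ be the $u$-ancestors of a member of $\mathcal F$ and a member of $\mathcal C$. Lemma 2 gives $\pi\lesssim u$ on $A$. Since $L_0\le L\le u\lambda_A$, property (P) gives
$$\mu_{A'}\lesssim u\lambda_A,\qquad \lambda_A\le4\lambda_{A'}+4u\lambda_A.$$
Hence $0<\lambda_A\le8\lambda_{A'}$ and $\mu_{A'}/\lambda_{A'}\lesssim u$. So $\pi\lesssim u$ at some point of $A'$, and by Lemma 2 at all its points. This proves (8).

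Let $\xi\in(0,1]$ be the fraction of cubes at the level of $v$ that are ancestors of members of $\mathcal F$. On these ancestors $\pi\lesssim v$. By (T), one of them has $\lambda\lesssim Mv^D/\xi$. By (P), every $v$-ancestor of a member of $\mathcal C$ has $\lambda\lesssim Mv^D/\xi+L_0$. Counting descendants, and using $v^{-D}\le M$, we obtain
$$k\lesssim\xi\delta^{-D},\qquad\Lambda\lesssim M/\xi+L_0v^{-D}\lesssim LM/\xi.\tag{9}$$

Define $H=\max(t^2M,M^\kappa)$ if $\kappa\ge0$, and $H=\max(t^2M,W^\kappa)$ if $\kappa<0$. We claim that
$$u^2\Lambda\lesssim L^3H/\xi.\tag{10}$$
If $u=t$, this follows from (9). Suppose $u>t$. By minimality of $u$, the ancestors of members of $\mathcal F$ at the next finer level have $\lambda\le4L/u$. Property (P) extends this to $\mathcal C$ up to a constant, so $\Lambda\lesssim Lu^{-D-1}$. Therefore $u^2\Lambda\lesssim L^2\Lambda^\kappa$. Now use (9) if $\kappa\ge0$, and (6) if $\kappa<0$.

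By Cauchy-Schwarz, $S\ge(Wt)^2/k$. By (7) and (8), $\Gamma\lesssim u^2\Lambda(N/k+L_0)$. Combining these with (9) and (10) cancels $\xi$:
$$\frac{S^2}\Gamma\gtrsim\frac{(Wt)^4}{L^3H\,\delta^{-D}(N+L_0\delta^{-D})}.\tag{11}$$

*Step 4: the exponents.* By (6), there are $x,y,z\ge0$ with $t\asymp n^{-x}$, $\delta/t=n^{-y}$ and $W/N\asymp n^{-z}$. Put $\nu=1-\gamma x$ and $\bar\nu=\max\{\nu,D/(\gamma+D)\}$. Then $N\asymp n^\nu$, $M\asymp n^{\bar\nu}$ and $H\asymp n^\eta$, where
$$\eta=\begin{cases}\max\{\bar\nu-2x,\ \kappa\bar\nu\},&\kappa\ge0,\\ \max\{\bar\nu-2x,\ \kappa(\nu-z)\},&\kappa<0.\end{cases}$$
So (11) gives $S^2/\Gamma\gtrsim L^{-4}n^{F}$, with
$$F(x,y,z)=4(\nu-z-x)-\eta-D(x+y)-\max\{\nu,D(x+y)\}.$$
The function $\eta$ is convex in both cases, so $F$ is concave. Direct substitution gives
$$F(0,0,0)=2,\qquad F(0,0,\tfrac12)=0,\qquad F(0,\tfrac3{2D},0)=0.$$
We also have $F(x_*,0,0)=0$ at $x_*=1/(\gamma+\Omega)$, where $\nu=\Omega x_*$. To check this, use Lemma 1 and (3).

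- If $D\le D_0$, then $\bar\nu=\nu=\omega x_*\ge Dx_*$. Since $(1-\kappa)\omega<2$, we have $\eta=\kappa\omega x_*$. Thus $F=x_*\{(3-\kappa)\omega-D-4\}=0$.
- If $D>D_0$, then $\kappa>0$, $\nu<Dx_*$ and $\bar\nu=D/(\gamma+D)$. Since $(1-\kappa)\bar\nu<2/(\gamma+D)<2x_*$, we have $\eta=\kappa\bar\nu$. Thus $F=x_*(4\omega'-2D-4)-\kappa\bar\nu=0$.

Let $s=\gamma x+y+z$. By (5) and the assumption on $\Delta$, we have $n^{r-s}\gtrsim\log^9n$, so $s<r$. The point $(x,y,z)$ is then a convex combination of the origin and the three zeros above, with weight at least $1-s/r$ on the origin. Hence
$$F\ge2(1-s/r)\ge4(r-s).$$
It follows that $S^2/\Gamma\gtrsim\log^{24}n$. Since $\mathcal N=O(\log^{20}n)$, Lemma 3 applies.

*Step 5: known $P_X$.* Take $v=t$ in Step 2, so that $M=N$. Property (P) still holds. Now $L_0\delta^{-D}\lesssim1$, while $N\gtrsim W\gtrsim1$ by (5) and (6). So (9) remains valid, and the last factor in the denominator of (11) is $\asymp N$.

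In Step 4, both $\bar\nu$ and $\max\{\nu,D(x+y)\}$ are therefore replaced by $\nu$. The new $F$ is concave and equals 2 at the origin. It vanishes at $(0,0,1/2)$ and $(0,2/D,0)$. By the computation in the first case above, it also vanishes at $(1/(\gamma+\omega),0,0)$ for every $D$. The argument concludes with $r_X$ in place of $r$. ∎

### A.3 The lower bound

Consider the construction of Section 2.2. At a site of weight $w$, observe three independent Poisson counts with means
$$w(1-\pi),\qquad w\pi(1+\beta)/2,\qquad w\pi(1-\beta)/2.$$
They count missing responses, responses $+1$ and responses $-1$. Let $\mathbf Q_0,\mathbf Q_1$ be the laws of all the counts under the null and the alternative, averaged over the random choices.

**Lemma 5.** *If $uG(K\lambda+\tau)\le C_1$, then $\chi^2(\mathbf Q_1,\mathbf Q_0)\le e^{C_2\Xi}-1$, where $C_2$ depends only on $C_1$ and*
$$\Xi=IGK^2\Big(\frac{\lambda}{\lambda+\tau}\Big)^2\frac{\lambda^2t^4}{u^2}.$$

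*Proof.* For mass functions write $\langle f,f'\rangle_{f_*}=\sum ff'/f_*$. Suppose that $f_0$ and $f_1$ give the same law to the numbers of missing and observed responses at the sites. Suppose also that, given these numbers, the responses are fair signs under both $f_0$ and $f_*$. Then $f_0/f_*$ depends only on these numbers, so $\langle f_1-f_0,f_0\rangle_{f_*}=0$. The same holds for product laws. Since $\|f_1\|\ge1$,
$$\|f_1^{\otimes k}-f_0^{\otimes k}\|^2=\|f_1\|^{2k}-\|f_0\|^{2k}\le k\,\|f_1-f_0\|^2\,\|f_1\|^{2k},\tag{12}$$
with norms relative to $f_*$ or its powers.

For Poisson laws with means $c,c'$ and reference mean $c_*$, the inner product is $\exp\{(c-c_*)(c'-c_*)/c_*\}$. Take two site laws of weight $w$ with parameters $(\pi,\beta)$ and $(\pi',\beta')$. Relative to the site law of weight $w$ with parameters $(u,0)$, their inner product is therefore
$$\exp\Big\{\frac{w(\pi-u)(\pi'-u)}{u(1-u)}+\frac{w\,\pi\beta\,\pi'\beta'}{u}\Big\}\le e^{2wu}.\tag{13}$$
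The inequality uses $|\pi-u|\le u\le1/4$ and $|\pi\beta|\le u/2$.

*Sites.* Let $f_0,f_1$ be the laws at an active site, averaged over $\sigma$. Let $f_*$ be the law with weight $\lambda$ and parameters $(u,0)$. For independent signs $\sigma,\sigma'$, put
$$\varepsilon=\frac{\lambda t^2}{4u},\qquad c=\frac{\lambda}{u(1-u)},\qquad \Psi=\exp\{c(t+\delta\sigma-u)(t+\delta\sigma'-u)\}.$$
By (12) with $k=1$ and (13),
$$\|f_1-f_0\|^2=(\cosh\varepsilon-1)\,E\Psi+\sinh\varepsilon\;E[\sigma\sigma'\Psi].$$
Here $\varepsilon$, $cu^2$ and $\Psi$ are bounded in terms of $C_1$. The last expectation is a mixed second difference of $(s,s')\mapsto e^{css'}$ within $[-u,u]^2$. Its absolute value is at most $\delta^2c(1+cu^2)e^{cu^2}\lesssim\varepsilon$. So $\|f_1-f_0\|^2\lesssim\varepsilon^2$. Since $K\lambda u\le C_1$, (12) and (13) give
$$\|f_1^{\otimes K}-f_0^{\otimes K}\|^2\lesssim K\varepsilon^2.$$

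*Blocks.* Let $s_0,s_1$ be the laws of a block in a non-decoy group, and $s_*$ its law in a decoy group. Then
$$s_1-s_0=\tfrac12(f_1^{\otimes K}-f_0^{\otimes K}).$$
By (2), $f_1$ and $f_0$ agree on outcomes with at most one individual. Thus $s_1-s_0$ vanishes unless some site holds at least two individuals. For such an outcome, keep only the component of $s_*$ in which the block is heavy and that site has the extra weight. This gives
$$s_*\ge\frac{e^{-\tau}}{2K}\Big(1+\frac\tau\lambda\Big)^2f_*^{\otimes K}.$$
Consequently,
$$\|s_1-s_0\|_{s_*}^2\lesssim K^2\Big(\frac\lambda{\lambda+\tau}\Big)^2\varepsilon^2 .$$
Now couple $s_1$ and $s_*$ by giving them the same site weights. Joint convexity of $(f,f_*)\mapsto f^2/f_*$ and (13) give $\|s_1\|^2_{s_*}\le e^{2u(K\lambda+\tau)}$.

*Groups.* Under hypothesis $i$, a group has law $(s_*^{\otimes G}+s_i^{\otimes G})/2$, which is at least $s_*^{\otimes G}/2$. By (12), the $\chi^2$ divergence for one group is at most
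$$\|s_1^{\otimes G}-s_0^{\otimes G}\|^2_{s_*^{\otimes G}}\le G\,\|s_1-s_0\|_{s_*}^2\,e^{2C_1}\lesssim\Xi/I.$$
The groups are independent, and $1+\chi^2$ is multiplicative. ∎

**Theorem 6.** *Let $V=[0,1]^d$, $0<\alpha\le2$ and $0<\gamma\le\infty$. There are $B_0,c>0$ such that, for $B\ge B_0$ and large $n$, we have $\rho_n\ge cn^{-r}$ and $\rho_n^X\ge cn^{-r_X}$.*

*Proof.* For the term $n^{-1/2}$, take $\pi=1$, $X$ uniform on two fixed points, and $Y=\pm1$. Compare conditional means zero with conditional means $\pm c/\sqrt n$. The alternative has $\Delta\asymp c/\sqrt n$, and the $\chi^2$ divergence is at most $e^{c^2}-1$.

For the other terms we use Section 2.2, with parameters satisfying
$$u-t\lesssim I^{-1/D},\qquad v-t\lesssim(IG)^{-1/D},\qquad\delta\lesssim(IGK)^{-1/D},\tag{14}$$
$$IGK\lambda\lesssim nt^\gamma,\qquad\tau IG\lesssim nv^\gamma,\tag{15}$$
$$uG(K\lambda+\tau)\lesssim1,\qquad I\to\infty,\qquad IGK(\delta/t)^2\to\infty.\tag{16}$$
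When $t=1/4$, both right-hand sides in (15) are read as $n$.

*Step 1: a smooth mechanism.* Fix distinct interior points $x_0,x_1$ of $V$. Put $g=K_X(x_1,\cdot)$ and write $g(x_0)=1-4g_0$, where $g_0>0$. Fix a small closed cube around $x_1$, not containing $x_0$, on which $g\ge1-g_0$.

Place $I$ disjoint cubes of side $\asymp I^{-1/d}$ in it. In the central half of each, place $G$ disjoint cubes of side $\asymp(IG)^{-1/d}$. In the central half of each of those, place $K$ disjoint cubes of side $\asymp(IGK)^{-1/d}$. The centers of the smallest cubes are the sites.

For each cube $A$, let $\zeta_A$ be a rescaling of a fixed smooth $[0,1]$-valued bump, supported inside $A$ and equal to one on its central half. Let $\zeta_0$ be a fixed bump equal to one at $x_0$ and supported away from all these cubes. Define
$$\pi=t+\tfrac14\zeta_0+(u-t)\sum_{\text{decoy groups}}\zeta_A+(v-t)\sum_{\substack{\text{heavy blocks of}\\\text{other groups}}}\zeta_A+\delta\sum_{\text{active sites}}\sigma_A\zeta_A .$$
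This function takes the prescribed values at the sites, and $t/2\le\pi\le1/2$.

A sum of disjoint bumps of height $s$ and width $h$ has derivatives of order $i\le2$ bounded by $Csh^{-i}$. Considering separately $\|y-x\|\le h$ and $\|y-x\|>h$ shows that it satisfies (S) with constant $Csh^{-\alpha}$. So (14) gives (S) with a fixed constant.

*Step 2: the tail condition.* Give $x_0$ the weight $2n+IG(K\lambda+\tau)$ and $\beta=0$. Normalize all weights to obtain $P_X$. By (15), the total weight lies between $2n$ and $Cn$. Also $P_X\{x_0\}\ge1/2$.

The probability $\mathbb P(\pi(X)<s)$ is zero for $s\le t/2$. For $t/2<s\le v$, only active sites contribute, so it is $O(t^\gamma)$. For $v<s\le1/4$, it is $O(v^\gamma)$. Hence (T) holds with a fixed constant. If $t=1/4$, then $\pi\ge1/8$, and (T) holds for $\gamma=\infty$ too. All the constructed laws therefore lie in $\mathcal P$ when $B\ge B_0$.

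*Step 3: separation.* The null laws have $X\perp Y$. Since $Y=\pm1$ and $g$ has unit RKHS norm, every constructed law satisfies
$$\Delta\ge\tfrac12\|\psi(1)-\psi(-1)\|\;E[(g(X)-Eg(X))\beta(X)].$$
We have $Eg(X)\le1-2g_0$, so $g-Eg(X)\in[g_0,1]$ at every site.

Let $k$ be the number of active sites. The fraction $k/(IGK)$ is an average of $I$ independent $[0,1]$-valued variables of mean $1/4$. It therefore exceeds $1/8$ with probability tending to one.

Condition on everything except the signs, which fixes $P_X$. By (2), the sum of $(g-Eg(X))\beta$ over the active sites has mean at least $g_0k\delta/(2t)$ and variance at most $k$. By (16) and Chebyshev's inequality, with probability tending to one the alternative satisfies
$$\Delta\gtrsim\frac{IGK\lambda}{n}\cdot\frac\delta t.\tag{17}$$

*Step 4: reduction to Lemma 5.* Add Poisson counts at $x_0$. They have the same law under both hypotheses and are independent of the rest. Given the random choices, the individuals in random order form an independent sample from the observed-data law. Its size is Poisson with mean at least $2n$, so it is at least $n$ with probability tending to one.

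Apply any test to the first $n$ individuals. If $\Xi$ is below a small constant, Lemma 5 bounds the total variation distance by $1/2$. A test of level $0.05$ then has average power at most $0.55+o(1)$. So the right-hand side of (17) is, up to a constant, a lower bound for $\rho_n$. If $\tau=0$, then $P_X$ is not random, and it is also a lower bound for $\rho_n^X$.

*Step 5: the parameters.* Let $c\in(0,1]$ be a constant, and round $I,G,K$ up to integers. The constants in (14) and (15), and in the first part of (16), will not depend on $c$.

(i) *For $\gamma<\infty$.* Take $\tau=0$ and
$$t=v=2\delta=n^{-1/(\gamma+\omega)},\qquad u=t^{\omega/(D+1)},$$
$$I=u^{-D},\qquad G=(u/t)^D,\qquad K=1,\qquad\lambda=ct^{D-\omega}.$$
Here $u\ge t$ because $\omega<D+1$. We have $IG\lambda\asymp ct^{-\omega}=cnt^\gamma$ and $uG\lambda\asymp c$, so (14)–(16) hold. By (3),
$$\Xi\asymp c^2t^{D+4-(3-\kappa)\omega}=c^2.$$
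The separation (17) is of order $cn^{-\gamma/(\gamma+\omega)}$.

(ii) *For $\gamma<\infty$ and $D>D_0$.* Take $\tau=1$ and
$$t=2\delta=n^{-1/(\gamma+\omega')},\qquad v=n^{-1/(\gamma+D)},\qquad u=v^{D/(D+1)},$$
$$I=u^{-D},\qquad G=(u/v)^D,\qquad K=(v/t)^D,\qquad\lambda=ct^{D-\omega'}.$$
Lemma 1 gives $t\le v$. We have
$$IGK\lambda\asymp cnt^\gamma,\qquad IG\asymp nv^\gamma,\qquad K\lambda\asymp c(t/v)^\gamma,\qquad uG\asymp1,$$
so (14)–(16) hold. By (3),
$$\Xi\le IGK^2\lambda^4t^4u^{-2}\asymp c^4v^{\kappa D}t^{2D+4-4\omega'}=c^4.$$
The separation is of order $cn^{-\gamma/(\gamma+\omega')}$.

(iii) *For $D>4$.* Take $\tau=0$, $t=v=u=1/4$, $\delta=n^{-2/D}$, $I=n^2$, $G=K=1$ and $\lambda=c/n$. Then (14)–(16) hold, $\Xi\lesssim c^2$, and the separation is of order $cn^{-2/D}$.

(iv) *For $D>3$.* Take $\tau=1$, $t=v=u=1/4$, $\delta=n^{-3/(2D)}$, $I=n$, $G=1$, $K=\sqrt n$ and $\lambda=c/\sqrt n$. Then (14)–(16) hold, $\Xi\lesssim c^4$, and the separation is of order $cn^{-3/(2D)}$.

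Choose $c$ small. Together with the bound $n^{-1/2}$, choices (i) and (iii) give the claim for $\rho_n^X$. By Lemma 1, choices (i), (ii) and (iv) give the claim for $\rho_n$. ∎

### A.4 Distribution-valued covariates

**Theorem 7.** *Let $V$ be the set of distributions on $[0,1]$ with the 2-Wasserstein distance. Let $0<\alpha\le2$ and $\gamma\in(0,\infty]\setminus\{1\}$. For every sufficiently large fixed $B$,*
$$\rho_n\asymp\rho_n^X\asymp(\log n)^{-\alpha\min(1,\gamma)}.$$

*Proof.* Since $\rho_n^X\le\rho_n$, it suffices to bound $\rho_n$ above and $\rho_n^X$ below.

*Upper bound.* Monotone functions from $[0,1]$ to $[0,1]$ have $L^2$ covering numbers at most $e^{C/h}$ at radius $h$ [17, Theorem 2.7.5]. So $V$ has a Borel partition into at most $\sqrt n$ cells of diameter at most $h=C'/\log n$. Choose $x_Q\in Q$ and put $p_Q(x)=(1,(x-x_Q)/h)/\sqrt2$. Use steps 3 and 4 of the test with this partition as the only class. Lemma 3 applies unchanged.

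Let $a=20Bh^\alpha$, and define $g$ on each cell by Lemma 2. Then $g=\langle c_Q,p_Q\rangle$ with $\|c_Q\|\lesssim1/a$. Integrating (T) gives, for $\gamma\ne1$,
$$E|1-\pi g|\lesssim E\min(1,a/\pi)\lesssim a^{\min(1,\gamma)}.$$
By (1),
$$m\Delta\lesssim ma^{\min(1,\gamma)}+a^{-1}\sum_Q\|\theta_Q\|.$$
If $\Delta$ exceeds a large multiple of $a^{\min(1,\gamma)}$, then $\sum_Q\|\theta_Q\|\gtrsim ma^2$, and so $S\gtrsim m^2a^4/\sqrt n$. Since $\Gamma\le m^2$, we get $S^2/\Gamma\gtrsim na^8\to\infty$.

*Lower bound.* Fix a nonzero smooth function $\zeta$ supported in $(0,1)$, with $|\zeta'|\le1/4$. Let $\ell=\lceil16\log_2n\rceil$. For $w\in\{0,1\}^\ell$, the function
$$x_w(s)=\frac s2+\frac1\ell\sum_{i=1}^\ell w_i\,\zeta(\ell s-i+1)$$
is a quantile function in $V$.

For $\ell\ge8$, there are at least $2^{\ell/8}$ binary words with pairwise Hamming distances at least $\ell/8$ [18, Lemma 2.9]. This gives $n^2$ sites at mutual distances at least $3h$, for some $h\asymp1/\log n$. All lie within $O(h)$ of $x_1(s)=s/2$. Take $x_0(s)=s$.

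Repeat Steps 1–4 of Theorem 6 with these sites and with
$$\tau=0,\qquad I=n^2,\qquad G=K=1,\qquad u=v=t,\qquad \delta=h^\alpha/2.$$
The site bumps are now a fixed smooth function of $\|x-x_w\|^2/h^2$, equal to one at $x_w$ and supported in the ball of radius $h$. They satisfy the same derivative bounds, so (S) holds with a fixed constant. This replaces (14).

If $\gamma<1$, take $t=h^\alpha$ and $\lambda=ct^\gamma/n$. If $\gamma>1$, take $t=1/4$ and $\lambda=c/n$. In both cases (15) and (16) hold, $\Xi\le c^2$, and $P_X$ is not random. For small $c$, (17) gives $\rho_n^X\gtrsim h^{\alpha\min(1,\gamma)}$. ∎
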